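# Closed-form GARCH models with non-oscillating news impact: a classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper classifies the single-asset GARCH models whose one-period moment generating function is exponential-affine in the state. We assume finite exponential moments near zero, an open convex state space on which the variance grows without bound along some direction, and news impact curves with a bounded number of oscillations. The order of the model is arbitrary, and no density or smoothness is assumed. If the news impact is nonlinear, there are exactly two families. One is the Gaussian family of Heston and Nandi. The other is a hyperbolic family, which contains the inverse Gaussian GARCH and also models with two-sided, leptokurtic returns. We then consider the power-utility portfolio problem with the approximate self-financing condition of Escobar-Anel, Gollart and Zagst. Among nonlinear GARCH(1,1) models with a risk premium and persistent variance, only the Heston–Nandi and inverse Gaussian models give a deterministic optimal strategy and an exponential-affine value function for all horizons and all negative utility exponents. Finally, if the conditional covariances of affine models in our class converge to those of a Heston model, its correlation must be $\pm1$.

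## 1. Introduction

Since Engle (1982) and Bollerslev (1986), GARCH models have been the standard discrete-time description of volatility clustering. They are easy to estimate because tomorrow's variance is a known function of today's state and today's return. This function is the news impact curve of Engle and Ng (1993). Multi-period problems, however, usually have to be solved numerically.

Affine models are the exception. Heston and Nandi (2000) found a Gaussian model (HN-GARCH) with an exponential-affine moment generating function (m.g.f.). Christoffersen, Heston and Jacobs (2006) found another, with inverse Gaussian innovations (IG-GARCH), and Christoffersen et al. (2008) introduced several variance components. Escobar-Anel, Gollart and Zagst (2021), henceforth EGZ, brought these models to portfolio selection. After approximating the self-financing condition, they solved the power-utility problem under HN-GARCH in closed form. They related the solution to that of Kraft (2005) for the model of Heston (1993), but only for correlation $\rho=-1$.

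A second line of work treats general affine GARCH models, defined by postulating the form of the m.g.f. Examples are Badescu, Cui and Ortega (2019) for variance swaps and Escobar-Anel, Spies and Zagst (2021) for expected utility. The reach of this theory depends on which models satisfy the postulate. In continuous time, Duffie, Filipović and Schachermayer (2003) answer the corresponding question. In discrete time, there are many affine processes if the state may have its own noise (Darolles, Gourieroux and Jasiak, 2006). Recently, Augustyniak, Badescu and Zhang (2026) characterized the weaker property of polynomial preservation among models whose variance is quadratic in a symmetric innovation.

To our knowledge, the affine models in which the return alone drives the state have not been determined. It has therefore been unclear how far the solution of EGZ extends, and whether a better affine model could remove the restriction on $\rho$. We answer these questions under conditions (A1)–(A3) below: exponential moments, non-oscillating news impact and unbounded variance. Our contributions are as follows.

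1. We classify single-asset affine GARCH models of every order (Theorem 3). The state responds linearly to the return and to at most one further shock, which is exactly $\chi^2_1$. If that shock is present, the return law is Gaussian or belongs to an explicit hyperbolic family.

2. The classification yields affine models that appear to be new. They combine a U-shaped news impact with non-Gaussian returns supported on the whole real line.

3. We prove a converse to the portfolio theorem of EGZ (Theorem 4), without assuming that the model is affine. Suppose that a nonlinear GARCH(1,1) model with a risk premium and persistent variance has a solution of their form for all small negative utility exponents. Then it is HN-GARCH or IG-GARCH.

4. We show that $|\rho|=1$ whenever the conditional covariances of affine GARCH models converge to those of a Heston model (Corollary 5).

The normal and inverse Gaussian laws are also singled out by several characterizations of exponential families; see Daniels (1980), Barndorff-Nielsen and Blæsild (1983) and Bar-Lev, Bshouty and Letac (2002). These are the closest mathematical relatives of Theorem 3 that we know. Our proof does not use them.

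Section 2 introduces the setting and outlines the argument. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The proofs are collected in the appendices.

## 2. Mathematical setting and outline of the approach

A *GARCH model* has a state $x$ in an open convex set $\mathcal X\subset\mathbb R^d$. Given $x$, the next log return in excess of the risk-free rate $r$ is denoted by $Y$. Its law is carried by an interval $I_x$ and has variance $h(x)>0$. The next state is
$$x'=g_x(Y)\in\mathcal X,$$
where $g_x:I_x\to\mathbb R^d$ is the news impact curve. Lags and variance components can be included in $x$. Models with a second shock that cannot be recovered from the return are outside this definition.

We speak of *GARCH(1,1)* when the state is the variance itself, so that $x=h$ and $\mathcal X=(h_0,\infty)$ with $h_0\ge0$.

Write $Z=(Y,x')$, let $\nu_x$ be its law, and put
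$$K_x(\zeta)=\log\mathbb E_x\big[e^{uY+w\cdot x'}\big]\in(-\infty,\infty],\qquad \zeta=(u,w).$$
We use three conditions.

- **(A1)** Each $K_x$ is finite near $0$.
- **(A2)** There is an integer $N$ with the following property. For every state $x$, coordinate $i$ and slope $p\in\mathbb R$, the interval $I_x$ splits into at most $N$ intervals on each of which $y\mapsto g_{x,i}(y)-py$ is monotone.
- **(A3)** There is a vector $e$ such that, for every $x\in\mathcal X$, we have $x+te\in\mathcal X$ for all $t\geq 0$ and $h(x+te)\to\infty$ as $t\to\infty$.

Condition (A2) is what we mean by non-oscillating. It holds for convex curves, and for curves made of a bounded number of convex or concave pieces. Kinks and jumps are allowed. Condition (A3) is automatic for GARCH(1,1).

The model is *affine* if there are functions $A$ and $B$ such that, for every $x$,
$$K_x(\zeta)=A(\zeta)+x\cdot B(\zeta)\qquad\text{for }\zeta\text{ near }0. \tag{1}$$

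**Lemma 1.** *Under (A1) and (1), the convex set $\mathcal D=\{K_x<\infty\}$ does not depend on $x$. The functions $A$ and $B$ extend to $\mathcal D$, are analytic in its interior, and satisfy (1) on all of $\mathcal D$.*

*Proof.* See Appendix B. ∎

The classification involves one family of distributions besides the normal. For $\delta>0$ and $q\in[0,1]$, let $\tau$ have density proportional to
$$\big(qe^{\tau/2}+(1-q)e^{-\tau/2}\big)\,e^{-\delta\cosh\tau},\qquad\tau\in\mathbb R. \tag{2}$$
We denote by $\mathcal H(\delta,q)$ the law of $(X_1,X_2)=(\delta e^{\tau},\delta e^{-\tau})$. It is carried by a branch of the hyperbola $X_1X_2=\delta^2$.

The law of $X_1$ is the mixture studied by Jørgensen, Seshadri and Whitmore (1991). It is inverse Gaussian for $q=0$, and it is the law of Birnbaum and Saunders (1969) for $q=\frac12$.

**Lemma 2.** *Let $(X_1,X_2)\sim\mathcal H(\delta,q)$ and $a_j=1-2s_j$. If $a_1,a_2>0$, then*
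$$\mathbb E\big[e^{s_1X_1+s_2X_2}\big]=\Big(\frac q{\sqrt{a_1}}+\frac{1-q}{\sqrt{a_2}}\Big)\exp\big\{\delta-\delta\sqrt{a_1a_2}\big\}. \tag{3}$$
*The expectation is infinite if $a_1<0$ or $a_2<0$. In particular, $X_1+X_2-2\delta\sim\chi^2_1$.*

*Proof.* See Appendix B. ∎

Our approach is to let the variance tend to infinity. Condition (A2) ensures that the next state remains a function of the return in the limit. This forces the Hessian of $B$ to be singular, so $B$ is affine along a family of lines. Along these lines the m.g.f. turns out to be exactly that of a shifted and scaled $\chi^2_1$ variable. Convexity of $\mathcal D$ then makes all the lines meet in one point. It follows that certain conditional moments are polynomials, and a Hankel determinant shows that the news impact curve is a conic.

## 3. Classification of closed-form models

### 3.1 Main results

**Theorem 3.** *A GARCH model satisfying (A1)–(A3) is affine if and only if*
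$$x'=\omega+\beta x+\kappa Y+\alpha\chi\qquad\text{a.s. for every }x, \tag{4}$$
*with constant vectors $\omega,\kappa,\alpha\in\mathbb R^d$ and a constant matrix $\beta$, and one of the following holds.*

- **(L) Linear.** *Here $\alpha=0$, and $\log\mathbb E_x[e^{uY}]$ is affine in $x$ for $u$ near $0$.*

- **(G) Gaussian.** *Here $\alpha\ne0$ and, for an affine function $m$ and a standard normal $z$,*
$$Y=m(x)+\sqrt{h(x)}\,z,\qquad\chi=z^2,$$
*where $h$ is affine.*

- **(H) Hyperbolic.** *Here $\alpha\neq0$ and*
$$Y=m(x)+\sigma_1X_1-\sigma_2X_2,\qquad\chi=X_1+X_2-2\delta(x),$$
*where $(X_1,X_2)\sim\mathcal H(\delta(x),q)$. The functions $m$ and $\delta>0$ are affine. The numbers $q\in[0,1]$ and $\sigma_1,\sigma_2\ge0$ are constants with $\sigma_1+\sigma_2>0$.*

*Proof.* See Appendix A. ∎

In (H) the return is strictly increasing in $\tau$, so $\chi$ is indeed a function of the state and the return. Thus the news impact of each coordinate is a line, a parabola or a branch of a hyperbola.

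Case (L) is degenerate, and we do not describe its return laws further. Since the variance must stay positive, it can react to returns in this case only if they are bounded on one side.

For GARCH(1,1), case (G) with $m(h)=\lambda h$ is HN-GARCH. After completing the square and renaming $\beta$, it reads
$$Y=\lambda h+\sqrt h\,z,\qquad h'=\omega+\beta h+\alpha\big(z-\theta\sqrt h\big)^2. \tag{5}$$
Case (H) with $m(h)=\lambda h$ and $q\sigma_1=(1-q)\sigma_2=0$ is IG-GARCH:
$$Y=\lambda h+\sigma X,\qquad h'=\omega+\beta h+\alpha_1X+\alpha_2\frac{\delta^2}X,\qquad\delta=\frac h{\sigma^2}. \tag{6}$$
Here $\sigma\ne0$, and $X$ is inverse Gaussian with mean and variance $\delta$.

A larger state adds no further nonlinearity. All coordinates respond to the same shock $\chi$.

### 3.2 Closed-form portfolio optimization

Consider a GARCH(1,1) model and an investor with utility $e^{\gamma W}/\gamma$, where $W$ is log wealth and $\gamma<0$. If the fraction $\pi\in\mathbb R$ is invested in the risky asset, the approximate self-financing condition of EGZ is
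$$W'=W+r+\pi Y+\tfrac12(\pi-\pi^2)h. \tag{7}$$
All statements in this subsection concern the dynamics (7). With $n$ periods to go, the value function is given by
$$\Phi_0(W,h)=\frac{e^{\gamma W}}\gamma,\qquad\Phi_n(W,h)=\sup_{\pi}\mathbb E_h\big[\Phi_{n-1}(W',h')\big].$$

We say that the problem has a *closed-form solution for $\gamma$* if, for every $n\geq1$, there are real numbers $D_n,E_n,\pi_n$ such that
$$\Phi_n(W,h)=\tfrac1\gamma\exp\{D_n+\gamma W+E_nh\}$$
and the supremum is attained at $\pi_n$ for all $h$. This is the form of the solution obtained by EGZ.

**Theorem 4.** *Let a GARCH(1,1) model satisfy (A1) and (A2). Assume that $\mathbb E_h[Y]+h/2$ is not identically zero (risk premium) and that $\mathbb E_h[h']$ is not constant in $h$ (persistence). Then the following are equivalent.*

*(a) There is a closed-form solution for every $\gamma$ in some interval $(-\varepsilon,0)$.*

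*(b) There is a closed-form solution for every $\gamma<0$.*

*(c) The model is affine, and $A(u,w)=A(w)$ does not depend on $u$.*

*(d) The model is HN-GARCH (5), or IG-GARCH (6), or of type (L) with $\log\mathbb E_h[e^{uY}]$ proportional to $h$.*

*In this case, set $B=\infty$ outside $\mathcal D$. Then $D_0=E_0=0$ and*
$$E_n=\min_\pi\Big\{B(\gamma\pi,E_{n-1})+\frac\gamma2(\pi-\pi^2)\Big\}\le0,\qquad D_n=D_{n-1}+\gamma r+A(E_{n-1}), \tag{8}$$
*and $\pi_n$ is the unique minimizer.*

*Proof.* See Appendix A. ∎

The solutions for (5) and (6) are due to EGZ and to Escobar-Anel, Spies and Zagst (2021), respectively. What is new is that no other nonlinear model in our class has one. In particular, the remaining members of (H) have a closed-form m.g.f. but no portfolio solution of this form for all risk aversions.

As a by-product, $E_n\le0$ shows that the condition $1-2\alpha E_n>0$ imposed by EGZ always holds for $\gamma<0$.

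### 3.3 Continuous-time limit

EGZ reach the Heston model through the limits of conditional moments as the period length $\Delta$ tends to zero. In this sense of convergence, perfect correlation cannot be avoided.

**Corollary 5.** *In every affine GARCH model satisfying (A1)–(A3),*
$$\operatorname{Cov}_x(Z)=h(x)\binom1\kappa\binom1\kappa^{\!\top}+C \tag{9}$$
*for a constant matrix $C$.*

*Consider a sequence of such models, of any orders, indexed by $\Delta\to0$. Suppose that, for two different values of $v>0$, there are states $x=x(\Delta,v)$ with $h(x)=v\Delta$ and*
$$\frac1\Delta\operatorname{Cov}_x\begin{pmatrix}Y\\ h(x')/\Delta\end{pmatrix}\longrightarrow v\begin{pmatrix}1&\rho\sigma\\ \rho\sigma&\sigma^2\end{pmatrix},\qquad\sigma>0.$$
*Then $|\rho|=1$.*

*Proof.* In (G) and (H) we have $\operatorname{Var}\chi=2$. Moreover, $\operatorname{Cov}(Y,\chi)$ does not depend on $x$. It is zero in (G). In (H) this follows from (3), because the Hessian of $\sqrt{a_1a_2}$ at $(1,1)$ annihilates the vector $(1,1)$. Hence (4) gives (9) in all three cases.

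Since $h$ is affine, the difference of the scaled covariance matrices at the two values of $v$ has rank at most one. Its limit therefore has determinant zero, so $\sigma^2(1-\rho^2)=0$. ∎

## 4. Examples

### 4.1 An affine model with two-sided, leptokurtic returns

Take $q=\frac12$ and $\sigma_1=\sigma_2=\sigma$ in (H). By (2), the variable $z=2\sqrt\delta\sinh(\tau/2)$ is standard normal. We have $\chi=z^2$, $X_1-X_2=z\sqrt{4\delta+z^2}$ and $h=4\sigma^2\delta+3\sigma^2$. With $m(h)=\lambda h$, and after renaming $\beta$, we obtain on $h>3\sigma^2$
$$Y=\lambda h+z\sqrt{h+\sigma^2(z^2-3)},\qquad h'=\omega+\beta h+\kappa(Y-\lambda h)+\alpha z^2.$$

The current innovation appears under the square root, as in the real-time GARCH of Smetanina (2017). The conditional kurtosis is $3+12\sigma^2/h+42\sigma^4/h^2$, and $\sigma=0$ gives HN-GARCH.

Put $a_{1,2}=1-2\alpha w\mp2\sigma(u+\kappa w)$. Lemma 2 gives
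$$K_h(u,w)=u\lambda h+w(\omega+\beta h)+\frac{h-3\sigma^2}{4\sigma^2}\big(1-2\alpha w-\sqrt{a_1a_2}\big)+\log\frac{a_1^{-1/2}+a_2^{-1/2}}2 .$$

By the inequality of arithmetic and geometric means, the variance stays above $3\sigma^2$ if
$$\alpha>|\kappa|\sigma,\qquad\beta\ge\frac{\kappa^2}{2\alpha+2\sqrt{\alpha^2-\kappa^2\sigma^2}},\qquad\omega>3\sigma^2(1-\beta).$$
Other choices of $q$, $\sigma_1$ and $\sigma_2$ allow conditional skewness.

### 4.2 On the non-oscillation condition

Condition (A2) cannot be dropped, nor can it be replaced by smoothness. For $h>\frac1{12}$, let $Y=U+M$, where $U$ is uniform on $(0,1)$ and $M$ is an independent Poisson variable with mean $h-\frac1{12}$. Put $h'=\beta h+f(Y)$, where $\beta\ge0$ and $f>\frac1{12}$ is smooth, nonconstant and of period one.

Since $f(Y)=f(U)$, this model is affine. Its news impact is nonlinear, and its return is non-Gaussian with an everywhere finite m.g.f. It therefore belongs to none of the three families.

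## 5. Conclusion

Under (A1)–(A3), a single-asset affine GARCH model with nonlinear news impact is Gaussian or hyperbolic, whatever its order. Among nonlinear GARCH(1,1) models with a risk premium and persistence, the portfolio method of EGZ works for all $\gamma<0$ in exactly the two models where it has already been applied. To match the conditional covariances of a Heston model with $|\rho|<1$ in the limit, one must leave this class, for instance by adding a second shock. The hyperbolic family offers additional models for transform-based pricing, and their empirical performance remains to be studied.

## Appendix A. Proofs

We use the uniqueness and continuity theorems for m.g.f.s that are finite near the origin. Condition (A2) enters mainly through the following lemma.

**Lemma 6.** *Let $V_n=f_n(U_n)$, where each $f_n$ is defined on an interval and has at most $N$ monotone pieces. If $(U_n,V_n)\to(U,V)$ in law and $U$ has no atoms, then $V$ is a.s. a Borel function of $U$.*

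*Proof.* By Skorokhod's representation theorem, we may assume a.s. convergence. Let $\mathbb P(V=c)=0$. Then $\{V_n\le c\}=\{U_n\in S_n\}$, where $S_n$ is a union of $N$ possibly empty intervals. Along a subsequence their endpoints converge in $[-\infty,\infty]$, and the limits define a set $S$.

Almost surely, $V\ne c$ and $U$ is none of the limiting endpoints. Hence $\{V\le c\}=\{U\in S\}$ a.s. This holds for a dense set of $c$, which proves the claim. ∎

The core of Theorem 3 is a statement about one coordinate along one ray of states.

**Proposition 7.** *For $h>h_0$, let $\nu_h$ be the law of $Z=(Y,g_h(Y))$, where $g_h$ is real-valued and $\operatorname{Var}Y=h$. Assume (A1), (A2) and $K_h=A+hB$ near $0$. Then each $\nu_h$ has one of the following forms.*

- *(l) The variable $g_h(Y)-pY$ is a.s. constant for some $p$.*
- *(g) $Z=(m+\sqrt h\,z,\;c_0+c_1z+\alpha z^2)$, with $z$ standard normal and $\alpha\ne0$.*
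- *(h) $Z=Z_0+X_1f_1+X_2f_2$, with $(X_1,X_2)\sim\mathcal H(\delta,q)$ and $Z_0$ constant. The vectors $f_1=(\sigma_1,\alpha_1)$ and $f_2=(-\sigma_2,\alpha_2)$ are linearly independent, and $\sigma_1,\sigma_2\ge0$.*

*Proof.* Lemma 1 applies to this family. Since $\operatorname{Var}Y=h$, we have $B_{uu}(0)=1$. Let $O\subset\mathcal D$ be an open neighbourhood of $0$ on which $B_{uu}>0$; we shrink it when needed. For $\zeta\in O$, let $\nu_{h,\zeta}$ be the probability measure proportional to $e^{\zeta\cdot Z}\nu_h$.

**Step 1: $B$ is affine along lines.** Under $\nu_{h,\zeta}$, the cumulant function of $(Z-h\nabla B(\zeta))/\sqrt h$ converges, as $h\to\infty$, to that of a centred Gaussian vector with covariance $B''(\zeta)$. By Lemma 6, the second coordinate of this vector is a function of the first. Therefore $\det B''=0$ on $O$.

We now use the classical description of developable surfaces. In the local coordinates $(B_u,w)$, the derivative of $B_w$ with respect to $w$ is $B_{ww}-B_{uw}^2/B_{uu}=0$. Hence $B_w=G(B_u)$ for an analytic function $G$. At $\zeta\in O$ put
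$$p=G'(B_u),\qquad k=G''(B_u),\qquad\Sigma=B_{uu},\qquad n=(p,-1).$$

Since $B_{uw}=pB_{uu}$, the function $B_u$ is constant along the integral curves of $n$. So are $p$, $k$ and $\nabla B$. The integral curves are therefore the lines $\zeta+sn$.

Differentiating $B_w=G(B_u)$ twice in $u$ gives $pB_{uuu}-B_{uuw}=-kB_{uu}^2$. Thus, for small $s$,
$$B_{uu}(\zeta+sn)=\big(\Sigma^{-1}+ks\big)^{-1}. \tag{10}$$

**Step 2: an exact chi-square law.** Fix $\zeta\in O$ and set
$$U_h=\frac{Y-hB_u(\zeta)}{\sqrt h},\qquad V_h=-n\cdot\big(Z-h\nabla B(\zeta)\big)=g_h(Y)-pY+h\,n\cdot\nabla B(\zeta).$$
The gradient of $B$ is constant along $\zeta+sn$. Hence, under $\nu_{h,\zeta}$ and for small $(t,s)$,
$$\log\mathbb E\big[e^{tU_h-sV_h}\big]\longrightarrow A(\zeta+sn)-A(\zeta)+\tfrac12t^2B_{uu}(\zeta+sn)\qquad(h\to\infty). \tag{11}$$
For $t=0$, the two sides are equal for every $h$.

It follows that $(U_h,V_h)\to(U,V)$ in law, where $U\sim N(0,\Sigma)$ and every $V_h$ has the law of $V$. By (A2) and Lemma 6, $V=f(U)$ for some Borel function $f$.

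Fix a small $s\ne0$. By (10) and (11), the probability density proportional to $\exp\{-sf(y)-y^2/(2\Sigma)\}$ is centred normal with variance $(\Sigma^{-1}+ks)^{-1}$. So $f(y)=ky^2/2+\text{const}$ almost everywhere. We conclude that, for every $h$,
$$V_h\sim\text{const}+\tfrac12k\Sigma\,\chi_1^2\qquad\text{under }\nu_{h,\zeta}, \tag{12}$$
where the constant does not depend on $h$.

If $k=0$ at $\zeta=0$, this is case (l). Otherwise we may assume $k>0$ on $O$. Indeed, replacing $g_h$ by $-g_h$ changes the sign of $k$ and preserves the hypotheses and the three forms.

**Step 3: the lines meet in one point.** Restrict to $\zeta=(u,0)$ with $u$ in a small open interval around $0$. Write $p(u)$, $n(u)$ and $\ell(u)=1/(k\Sigma)$. Then $p'(u)=k\Sigma=1/\ell(u)$.

By (12), $\zeta+sn\in\mathcal D$ if and only if $s>-\ell(u)$. Hence
$$F(u)=(u,0)-\ell(u)n(u)\in\partial\mathcal D,\qquad F'(u)=-\ell'(u)n(u).$$

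Let $\Lambda\neq0$ be a linear functional that attains its maximum over the closure of $\mathcal D$ at $F(u)$. The curve $F$ stays in this closure, so $\Lambda(F'(u))=0$. The point $(u,0)$ is interior to $\mathcal D$, so $\Lambda(n(u))<0$. Therefore $\ell'=0$, and $F$ is a constant $\zeta_*$.

The slopes $p(u)$ fill an open interval $J$. Measuring $s$ from $\zeta_*$, we can rewrite (12) as
$$\exp K_h\big(\zeta_*+s(p,-1)\big)=\varphi_h(p)\,s^{-1/2}e^{s\psi_h(p)},\qquad p\in J,\ s>0. \tag{13}$$
These arguments form an open subset of $\mathcal D$. Comparing two values of $s$ shows that $\varphi_h>0$ and $\psi_h$ are analytic. Letting $s\to\infty$ shows that $\psi_h$ is convex.

By (12), $\psi_h-\psi_{\tilde h}=(h-\tilde h)\,b$, where $b(p)=n\cdot\nabla B=pB_u-G(B_u)$. Here $b'=B_u$ and $b''=1/k>0$. Taking $\tilde h<h$ gives $\psi_h''>0$.

**Step 4: the curve is a conic.** Fix $h$ and $p\in J$, and drop the index $h$ from $\varphi$ and $\psi$. Put
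$$\tilde\nu=e^{\zeta_*\cdot Z}\nu_h,\qquad V=g_h(Y)-pY+\psi(p),\qquad\xi=Y-\psi'(p).$$
For $s>0$ and small $t$, (13) gives
$$\int e^{t\xi-sV}d\tilde\nu=\varphi\Big(p+\frac ts\Big)\,s^{-1/2}\exp\Big\{s\psi\Big(p+\frac ts\Big)-s\psi(p)-t\psi'(p)\Big\}. \tag{14}$$
Setting $t=0$ shows that the image of $\tilde\nu$ under $V$ is a multiple of $v^{-1/2}dv$ on $(0,\infty)$.

Apart from the factor $s^{-1/2}$, the Taylor series of (14) in $t$ contains only terms $t^js^{-i}$ with $j/2\le i\le j$. Moreover, $s^{-i-1/2}$ is the Laplace transform of $v^{i-1/2}/\Gamma(i+\frac12)$. By uniqueness of Laplace transforms, $\mathbb E[\xi^j\mid V=v]$ is, for almost every $v$, a polynomial containing only powers $v^i$ with $j/2\le i\le j$. For $j=1$ it has the form $av$. For $j=2$, the coefficient of $v$ is $2\psi''(p)>0$.

Let $\bar\xi=\xi-aV$ and $Q_j(v)=\mathbb E[\bar\xi^{\,j}\mid V=v]$. By the binomial formula, the $Q_j$ obey the same restriction on powers. Thus
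$$Q_1=0,\qquad Q_2=v(b_0+b_1v),\qquad Q_3=v^2(d_0+d_1v),\qquad\deg Q_4\le4.$$
Here $b_0=2\psi''(p)>0$, and $b_1\ge0$ because $Q_2\geq0$ on $(0,\infty)$.

*Claim: for almost every small $v$, the conditional law given $V=v$ is carried by at most two points.*

The analogue of $V$ at any other slope $\tilde p\in J$ is also nonnegative. This means that, almost surely,
$$V\ge(\tilde p-p)\xi-\big[\psi(\tilde p)-\psi(p)-\psi'(p)(\tilde p-p)\big].$$
The bracket is $O((\tilde p-p)^2)$. Taking $\tilde p$ close to $p$ on either side shows that, for each $\varepsilon>0$, the variable $V$ is a.s. bounded away from zero on $\{|\xi|\ge\varepsilon\}$.

By (A2), we can choose $\varepsilon$ so that $V$ is a monotone function of $\xi$ on each of $(-\varepsilon,0)$ and $(0,\varepsilon)$, wherever it is defined. A monotone function takes only countably many values more than once. The point $\xi=0$ accounts for a single value of $V$. This proves the claim.

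For such $v$ the Hankel determinant $\det(Q_{i+j})_{0\le i,j\le2}$ vanishes. It is a polynomial, so it vanishes identically:
$$Q_2Q_4=Q_3^2+Q_2^3. \tag{15}$$

If $b_1>0$, then (15) shows that $-b_0/b_1$ is a root of $Q_3$. If $b_1=0$, it shows that $2\deg Q_3\le5$, so $d_1=0$. In both cases $Q_3=cvQ_2$ for a constant $c$. Then (15) gives $Q_4=c^2v^2Q_2+Q_2^2$, and hence
$$\mathbb E\big[(\bar\xi^{\,2}-cv\bar\xi-Q_2)^2\mid V=v\big]=Q_4-2cvQ_3+c^2v^2Q_2-Q_2^2=0.$$
Therefore $\tilde\nu$ is carried by the conic
$$\bar\xi^{\,2}-cV\bar\xi-b_1V^2=b_0V. \tag{16}$$

**Step 5: the law on the conic.** For each value $V>0$, equation (16) has one positive and one negative root. Since $Q_1=0$, the conditional probability of each root is proportional to the absolute value of the other. This determines $\tilde\nu$. Note also that $Z$ is an invertible affine function of $(\bar\xi,V)$.

*Suppose first that $c=b_1=0$.* Write $(\bar\xi,V)=(\sqrt{b_0}\,\tau,\tau^2)$. Then $\tilde\nu$ is a multiple of $d\tau$. Under $\nu_h=e^{-\zeta_*\cdot Z}\tilde\nu$, the variable $\tau$ is therefore Gaussian, and
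$$Y=\psi'(p)+\sqrt{b_0}\,\tau+a\tau^2.$$

Now $\tau$ is a function of $Z$, and hence a.s. a function of $Y$. If $a\ne0$, a reflection of the $\tau$-axis would preserve both $Y$ and the null sets, which is impossible. So $a=0$, and we are in case (g).

*Suppose next that $(c,b_1)\neq(0,0)$.* The left side of (16) factors as $(\bar\xi-r_1V)(\bar\xi+r_2V)$, with $r_1,r_2\ge0$ and $r_1+r_2>0$. Put $R=b_0/(r_1+r_2)^2$. The part $V\ge0$ of the conic is parametrized by
$$V=4R\sinh^2\frac\tau2,\qquad\bar\xi=2R\sinh\frac\tau2\,\big(r_1e^{\tau/2}+r_2e^{-\tau/2}\big).$$

Given $V$, the root with parameter $\tau$ has probability
$$\frac{r_2e^{\tau/2}+r_1e^{-\tau/2}}{2(r_1+r_2)\cosh(\tau/2)}.$$
Also, $v^{-1/2}dv$ is proportional to $\cosh(\tau/2)\,d\tau$. So $\tilde\nu$ is proportional to $(r_2e^{\tau/2}+r_1e^{-\tau/2})\,d\tau$.

The vector $Z$ is an invertible affine function of $(e^\tau,e^{-\tau})$. Passing from $\tilde\nu$ to $\nu_h$ thus multiplies the density by a constant times $\exp\{-\lambda_1e^\tau-\lambda_2e^{-\tau}\}$. Condition (A1) forces $\lambda_1,\lambda_2>0$. After a shift of $\tau$, the density has the form (2), and $Z=Z_0+X_1f_1+X_2f_2$ with $f_1,f_2$ linearly independent.

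If the first coordinates of $f_1$ and $f_2$ had a positive product, a reflection of the $\tau$-axis would again preserve $Y$. So their product is at most zero. Exchanging $X_1$ and $X_2$ if necessary, we obtain case (h). ∎

We also need the following fact. Let $a_1=1-2\sigma_1u$ and $a_2=1+2\sigma_2u$, with $\sigma_1,\sigma_2\ge0$ not both zero. Then
$$\text{if }\exp\{c_1u+c_2\sqrt{a_1a_2}\}\text{ is an algebraic function of }u,\text{ then }c_1=c_2=0. \tag{17}$$
Indeed, the exponential of a nonconstant algebraic function is transcendental. Moreover, $\sqrt{a_1a_2}$ is not affine in $u$, because $a_1a_2$ has a simple zero.

**Proof of Theorem 3.** Models of type (L) are clearly affine. For (G), use
$$\mathbb E\big[e^{t\sqrt h\,z+sz^2}\big]=(1-2s)^{-1/2}\exp\Big\{\frac{ht^2}{2(1-2s)}\Big\}.$$
For (H), use Lemma 2.

Conversely, let the model be affine. Then all means and covariances of $Z$ are affine in $x$. In particular $h$ is affine, and by (A3) it increases strictly in the direction $e$. Each state therefore lies on an open half-line in $\mathcal X$ that can be parametrized by the variance. By Proposition 7, the law of $(Y,x_i')$ has the form (l), (g) or (h), for each $x$ and each $i$.

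*Dependence on the state.* Fix $i$. Suppose that (l) holds at one state, with slope $\kappa_i$. The nonnegative affine function $x\mapsto\operatorname{Var}_x(x'_i-\kappa_iY)$ then vanishes at an interior point, and hence everywhere. The mean of $x_i'-\kappa_iY$ is affine in $x$, so coordinate $i$ satisfies (4) with $\alpha_i=0$.

Otherwise, consider the interior of the domain of the m.g.f. of $(Y,x_i')$. In case (g) it is the half-plane $\{2\alpha w<1\}$. In case (h) it is the wedge $\{2\zeta\cdot f_1<1,\ 2\zeta\cdot f_2<1\}$. By Lemma 1 this set does not depend on $x$. Hence the case is the same at all states, and so are $\alpha$ and $f_1,f_2$, respectively. The order of $f_1$ and $f_2$ is fixed by their first coordinates.

In case (g), the cumulant function is
$$um+wc_0-\tfrac12\log(1-2\alpha w)+\frac{hu^2+2c_1\sqrt h\,uw+c_1^2w^2}{2(1-2\alpha w)}.$$
By linear independence, $m$, $c_0$, $c_1\sqrt h$ and $c_1^2$ are affine in $x$. The polynomial identity $(c_1\sqrt h)^2=h\cdot c_1^2$ shows that the degree-one polynomial $h$ divides $c_1\sqrt h$. So $c_1=\kappa_i\sqrt h$ for a constant $\kappa_i$. Then
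$$x_i'=c_0(x)+\kappa_i\big(Y-m(x)\big)+\alpha z^2,$$
which has the form (4).

In case (h), write $Z_0=y_1f_1+y_2f_2$. For $s,c>0$, choose $\zeta$ with $1-2\zeta\cdot f_1=s$ and $1-2\zeta\cdot f_2=sc^2$. By (3), the cumulant function at $\zeta$ is
$$-s\Big(\frac{y_1}2+\delta c+\frac{y_2c^2}2\Big)+\frac{y_1+y_2}2+\delta-\frac12\log s+\log\Big(q+\frac{1-q}c\Big).$$

Letting $s\to\infty$ shows that $y_1$, $y_2$ and $\delta$ are affine in $x$. Hence the last logarithm is affine in $x$ for every $c$. Expanding it in powers of $1/c-1$ shows that both $1-q$ and $(1-q)^2$ are affine, so $q$ is constant. Since $\sigma_1+\sigma_2>0$, every linear combination of $X_1$ and $X_2$ is a combination of $\sigma_1X_1-\sigma_2X_2$ and $X_1+X_2$. This again gives (4).

*Different coordinates.* It remains to show that the law of $Y$ determines $\chi$ as a function of $Y$.

In case (g), the m.g.f. of $Y$ is finite everywhere, and $z$ is the standardized return. In case (h), the domain of this m.g.f. has endpoints $-1/(2\sigma_2)$ and $1/(2\sigma_1)$, at least one of which is finite. So the law of $Y$ determines the case, and also $\sigma_1$ and $\sigma_2$. In case (h), with $a_1,a_2$ as in (17),
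$$\mathbb E_x\big[e^{uY}\big]=\Big(\frac q{\sqrt{a_1}}+\frac{1-q}{\sqrt{a_2}}\Big)\exp\big\{um+\delta-\delta\sqrt{a_1a_2}\big\}. \tag{18}$$
By (17), two such representations have the same $m$ and $\delta$, and therefore the same $q$. These parameters determine $\tau$ as a function of $Y$.

Thus all nonlinear coordinates share the same $\chi$. If there are no such coordinates, the model is of type (L). ∎

**Proof of Theorem 4.** Put $D_0=E_0=0$. Since $\gamma<0$, a closed-form solution means that, for all $n$ and $h$,
$$D_n+E_nh=D_{n-1}+\gamma r+\min_\pi\Big\{K_h(\gamma\pi,E_{n-1})+\frac\gamma2(\pi-\pi^2)h\Big\}, \tag{19}$$
with the minimum attained at $\pi_n$. The expression in braces is strictly convex in $\pi$ where it is finite. Clearly (b) implies (a).

*(a) implies (c).* We show by induction that, for small $\gamma<0$, the functions $\pi_n(\gamma)$ and $E_n(\gamma)$ agree with functions analytic at $\gamma=0$, with $E_n(0)=0$.

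Assume this for $E_{n-1}$, and fix $h$. The first-order condition in (19) is
$$\partial_uK_h\big(\gamma\pi,E_{n-1}(\gamma)\big)=h\big(\pi-\tfrac12\big). \tag{20}$$
At $\gamma=0$ its solution is $\pi=\frac12+\mathbb E_h[Y]/h$. By the implicit function theorem, this solution continues analytically in $\gamma$. By strict convexity it equals $\pi_n(\gamma)$ for small $\gamma<0$. Evaluating (19) at two values of $h$ now gives the claim for $E_n$, and shows that $D_n-D_{n-1}$ is analytic as well.

Since $\pi_n$ does not depend on $h$, we have $\mathbb E_h[Y]=\lambda h$ for a constant $\lambda$. Moreover, $\pi_n(0)=\bar\lambda:=\lambda+\frac12$, which is nonzero by the risk premium assumption.

Let $e_n=E_n'(0)$. Differentiating (19) at $\gamma=0$ gives
$$e_nh+\text{const}=\tfrac12\bar\lambda^2h+e_{n-1}\mathbb E_h[h'].$$
Thus $e_1=\bar\lambda^2/2>0$. The case $n=2$ shows that $\mathbb E_h[h']$ is affine in $h$. Its slope $\varrho$ is nonzero by persistence, and it is positive because $h'>0$ and $h$ is unbounded. So $e_n=\bar\lambda^2/2+\varrho e_{n-1}$ is strictly increasing in $n$.

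The curves $\gamma\mapsto(\gamma\pi_n(\gamma),E_{n-1}(\gamma))$ therefore reach the origin with pairwise non-parallel tangents $(\bar\lambda,e_{n-1})$. An analytic function that vanishes on each of them near the origin must be zero. Otherwise, its lowest nonzero homogeneous part would vanish on infinitely many lines.

Fix $h_1\ne h_2$ and any $h$. By (19) and (20), the functions
$$K_h-\frac{h_2-h}{h_2-h_1}K_{h_1}-\frac{h-h_1}{h_2-h_1}K_{h_2}\qquad\text{and}\qquad\frac{\partial_uK_{h_1}}{h_1}-\frac{\partial_uK_{h_2}}{h_2}$$
vanish on all these curves. So both vanish near $0$. The first identity gives (1), and the second gives $A_u=0$.

*(c) implies (b).* By analyticity, $A_u=0$ on the convex interior of $\mathcal D$. By continuity along rays from the origin, $A$ depends only on $w$ throughout $\mathcal D$.

For $w\le0$ we have $K_h(0,w)\le0$. Hence $A(w)$ is finite, and letting $h\to\infty$ gives $B(0,w)\le0$.

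Suppose that $E_{n-1}\le0$. The expression in braces in (8) is strongly convex in $\pi$, lower semicontinuous by Fatou's lemma, and at most $0$ at $\pi=0$. It therefore has a unique minimizer and a finite minimum $E_n\le0$. By induction, (8) defines a solution of (19).

*(c) is equivalent to (d).* Lemma 2 and the Gaussian formula above show that the models in (d) satisfy (c).

Conversely, (c) gives $K_h(u,0)=hB(u,0)$, and Theorem 3 applies. In case (L), this identity is the stated condition. In case (G), it gives $m(h)=\lambda h$, and hence (5).

In case (H), the logarithm of (18) is affine in $h$ and must have intercept zero. By (17), the affine functions $m$ and $\delta$ then have intercept zero, and
$$\frac q{\sqrt{1-2\sigma_1u}}+\frac{1-q}{\sqrt{1+2\sigma_2u}}\equiv1.$$
Taking the second derivative at $u=0$ gives $q\sigma_1=(1-q)\sigma_2=0$. So either $q=\sigma_2=0$, or $q=1$ and $\sigma_1=0$. In both cases, (3) shows that the variable $X_j$ entering the return is inverse Gaussian with mean and variance $\delta$. The other variable equals $\delta^2/X_j$, and we obtain (6). ∎

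## Appendix B. Complementary material

**Proof of Lemma 1.** Let $x$ and $x\pm y$ be states. By (1) and uniqueness of m.g.f.s,
$$\nu_x*\nu_x=\nu_{x+y}*\nu_{x-y}.$$
Hence $2K_x=K_{x+y}+K_{x-y}$ everywhere, and finiteness of $K_x(\zeta)$ implies finiteness of $K_{x\pm y}(\zeta)$. Any two states are joined by equally spaced points on a segment that extends, within $\mathcal X$, one step beyond both. So $\mathcal D$ does not depend on $x$.

Define $A$ and $B$ on $\mathcal D$ by solving (1) at $d+1$ affinely independent states. Cumulant functions are analytic on the interior of $\mathcal D$, which is connected. Thus (1) holds there for every $x$.

Finally, let $\zeta\in\mathcal D$. The points $t\zeta$ with $0\le t<1$ are interior. By dominated convergence, with bound $1+e^{\zeta\cdot Z}$, we have $K_x(t\zeta)\to K_x(\zeta)$ as $t\uparrow1$. So (1) holds at $\zeta$. ∎

**Proof of Lemma 2.** By symmetry and the substitution $z=2\sqrt\delta\sinh(\tau/2)$,
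$$\int e^{\pm\tau/2}e^{-\delta\cosh\tau}d\tau=\int\cosh\frac\tau2\;e^{-\delta\cosh\tau}d\tau=\frac{e^{-\delta}}{\sqrt\delta}\int e^{-z^2/2}dz.$$

Multiplying (2) by $e^{s_1X_1+s_2X_2}$ changes its exponent to $-\frac\delta2(a_1e^\tau+a_2e^{-\tau})$. The integral diverges if $a_1<0$ or $a_2<0$. If both are positive, the exponent equals $-\delta\sqrt{a_1a_2}\cosh(\tau-\tau_0)$, where $e^{\tau_0}=\sqrt{a_2/a_1}$. Shifting by $\tau_0$ and applying the first display, with $\delta\sqrt{a_1a_2}$ in place of $\delta$, gives (3).

Taking $s_1=s_2=s$ shows that $X_1+X_2-2\delta$ has m.g.f. $(1-2s)^{-1/2}$. ∎
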